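# Functional sufficient dimension reduction: Minimax rates under weak moment conditions and adversarial contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional sliced inverse regression (SIR) and sliced average variance estimation (SAVE) are known to attain the rate $n^{-(2s-1)/(\alpha+2s)}$ of functional linear regression under conditions that include bounded fourth moments of the standardized principal component scores. Here the covariance eigenvalues are of order $j^{-\alpha}$ and the index functions have coefficients $O(j^{-s})$. We find the minimax rate for the dimension reduction space when these moments are of any order $q>2$ and an adversary may replace a small fraction of the sample. The response takes finitely many values, more in number than the known dimension of the space, and the tuning uses the parameters of the model class. Our bounds match up to constants for all $\alpha>1$ and $s>1/2$, except for a logarithmic factor at $s=1+\alpha/2$. Away from that value and without contamination, the classical rate is attainable under the linearity and coverage conditions of SIR if and only if $q\ge4$. Under the conditions of SAVE, which include constant conditional variance, the threshold is an explicit number strictly below four.

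**Keywords:** Adversarial contamination; Functional data; Minimax rates; Sliced average variance estimation; Sliced inverse regression

## 1. Introduction

Let $X$ be a random function in $L_2[0,1]$ and $Y$ a response. Sufficient dimension reduction starts from the model
$$Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\mathsf e),\tag{1}$$
with an unknown link $g$ and an error $\mathsf e$ independent of $X$. The goal is to recover the effective dimension reduction space $\mathcal S=\operatorname{span}(\beta_1,\dots,\beta_K)$ from $n$ observations. The standard methods are SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991), whose functional versions were studied by Ferré and Yao (2003) and Lian and Li (2014).

For a discrete response, Lian (2015) proved that Tikhonov-regularized SIR and SAVE attain the squared error $n^{-(2s-1)/(\alpha+2s)}$, which is minimax in functional linear regression (Hall and Horowitz, 2007). Chen et al. (2023) obtained this rate for truncated SIR with a general response, together with a matching lower bound, assuming spaced eigenvalues and $s>1+\alpha/2$. Both results need fourth moments of the scores and an uncontaminated sample.

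Work on robustness addresses related questions. Solea et al. (2026) developed a robust SIR for elliptical functional data. Peng et al. (2024) allowed heavy-tailed errors in functional linear regression, while keeping four moments for the predictor. Sharp results on covariance and moment estimation under contamination (Abdalla and Zhivotovskiy, 2022; Oliveira et al., 2026) assume moment equivalence in every direction. The customary condition for functional data controls only the individual scores, and this difference affects the rates.

We extend the rate theorem of Lian (2015) to score moments of every order $q>2$ and to contaminated samples, and we prove lower bounds that match for $s\ne1+\alpha/2$. The conditions, given in Section 2.1, are two-sided polynomial eigenvalue decay, smooth index functions, a discrete response, and the usual structural assumptions of SIR or SAVE. For clean data the results have three consequences.

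1. When $q\ge4$, the classical rate holds for all $\alpha>1$ and $s>1/2$, without eigenvalue spacing.
2. Under the SIR conditions, the fourth moment is necessary. For every $q<4$, all estimators are polynomially slower in the worst case.
3. Under the SAVE conditions, fewer than four moments suffice, although SAVE is the method that uses conditional second moments. We find the exact threshold.

Section 2 presents the estimator and its rates, and Section 3 discusses them. All proofs are in the Appendix.

## 2. Functional SIR and SAVE

### 2.1. Background

Assume $EX=0$ and write $X=\sum_j\xi_j\phi_j$. Here $(\phi_j)$ is an orthonormal basis of eigenfunctions of $\Gamma=E(X\otimes X)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Choose the basis of $\mathcal S$ so that $T=(\langle\beta_k,X\rangle)_{k\le K}$ has identity covariance. The response takes values in $\{1,\dots,H\}$; a continuous response may be sliced at fixed points. Put
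$$\pi_h=P(Y=h),\qquad \mu_h=E[1(Y=h)X],\qquad \Delta_h=E[\{1(Y=h)-\pi_h\}X\otimes X].$$
Fix $\alpha>1$, $s>1/2$, $q>2$ and a constant $C_0$, and consider the following conditions.

- **(C1)** $C_0^{-1}j^{-\alpha}\le\lambda_j\le C_0j^{-\alpha}$ for all $j$.
- **(C2)** $E|\xi_j|^q\le C_0\lambda_j^{q/2}$ for all $j$.
- **(C3)** $|\langle\beta,\phi_j\rangle|\le C_0j^{-s}\|\beta\|$ for all $j$ and $\beta\in\mathcal S$.
- **(C4)** Model (1) holds and $E(X|T)$ is linear in $T$.
- **(C5a)** $\sum_h\langle\beta,\mu_h\rangle^2\ge\|\beta\|^2/C_0$ for all $\beta\in\mathcal S$.
- **(C5b)** $\operatorname{Var}(X|T)$ is nonrandom, and $\sum_h(\langle\beta,\mu_h\rangle^2+\|\Delta_h\beta\|^2)\ge\|\beta\|^2/C_0$ for all $\beta\in\mathcal S$.

The *SIR class* $\mathcal P_1$ consists of the laws satisfying (C1)–(C4) and (C5a). The *SAVE class* $\mathcal P_2$ has (C5b) in place of (C5a). Since
$$\pi_h\{\Gamma-\operatorname{Var}(X|Y=h)\}=\mu_h\otimes\mu_h/\pi_h-\Delta_h\quad\text{and}\quad\sum_h\Delta_h=0,$$
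the inequality in (C5b) is the usual coverage condition of SAVE when the $\pi_h$ are bounded below.

By (C4),
$$X=\sum_kT_k\Gamma\beta_k+W,\qquad E(W|T,Y)=0,\tag{2}$$
so $\mu_h\in\Gamma\mathcal S$. In $\mathcal P_2$, $E(W\otimes W|T,Y)$ is nonrandom, so the range of $\Delta_h$ also lies in $\Gamma\mathcal S$.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. We observe $(\tilde X_i,\tilde Y_i)$, $i\le n$, obtained by replacing at most $\varepsilon n$ of these pairs. The replacement rule is arbitrary, may be randomized, and may use the whole sample. For subspaces of equal finite dimension, $d(\mathcal A,\mathcal B)=\|P_{\mathcal A}-P_{\mathcal B}\|$ is the operator norm distance between their projections. It equals the largest distance from a unit vector of $\mathcal A$ to $\mathcal B$.

The rates are expressed through
$$\tau=\varepsilon+1/n,\qquad \eta=\tau^{1-2/q},\qquad \kappa=(4-q)_+/(q-2),$$
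and, for integers $m\ge1$,
$$\begin{aligned}
B(m)&=m^{1/2-s}+\eta\, m^{(1-\alpha)/2},\\
D_1(m)&=m^{(\alpha+1)/2}\big(m^{\kappa/2}n^{-1/2}+m^{1/(q-2)}\tau^{1-1/q}\big),\\
D_2(m)&=m^{(\alpha+1)/2}\big(n^{-1/2}+\tau^{1-1/q}\big).
\end{aligned}$$

### 2.2. Estimation

The estimator for $\mathcal P_\ell$, $\ell=1,2$, depends on an integer $m$ and a large constant $\Lambda$.

**Step 1: weighting.** Let $\rho=m^{-\alpha}$ and $L=\tau^{-2/q}$. Let $p$ be the point of $[0,1]$ nearest to $3/2-s/\alpha$, and let $\omega=\sum_{j\le m}j^{-\alpha(1-p)}$. For a positive, boundedly invertible operator $V$, define
$$\nu_V(x)^2=\frac{\langle x,V^{-1}x\rangle}{m}+\frac{\langle x,V^{-p}x\rangle}{\omega},\qquad w_i(V)=\min\Big\{1,\frac{L}{\nu_V(\tilde X_i)^2}\Big\},$$
$$F(V)=\rho I+\frac1n\sum_iw_i(V)\,\tilde X_i\otimes\tilde X_i.$$
The map $F$ is monotone, because $V\mapsto V^p$ is operator monotone. Its iterates, started with all weights equal to one, therefore decrease to a fixed point $\hat V=\rho I+\hat\Gamma$. Let $\Pi$ project onto the eigenvectors of $\hat\Gamma$ with eigenvalues above $\rho$, and set
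$$G=\hat\Gamma^{-1/2}\Pi,\qquad u_i=w_i(\hat V)^{1/2}G\tilde X_i.$$
Then $n^{-1}\sum_iu_i\otimes u_i=\Pi$.

**Step 2: initial estimate.** Let $\psi_t(x)=\max\{-t,\min(t,x)\}$. Put $y_{0i}=1$ and $y_{hi}=1(\tilde Y_i=h)-\hat\pi_h$ for $h\ge1$, where $\hat\pi_h$ is the observed frequency. Define
$$\hat\mu_h=\frac1n\sum_i1(\tilde Y_i=h)u_i,\qquad M_h^t(\theta)=\frac1n\sum_iy_{hi}\,\psi_t(\langle\theta,u_i\rangle)u_i.$$
The map $M_h^\infty$ is linear. Let $\mathcal T_0$ be the leading $K$-dimensional left singular space of $[\hat\mu_h]_{h\ge1}$ for SIR, and of $[\hat\mu_h,M_h^\infty]_{h\ge1}$ for SAVE.

**Step 3: refinement.** Put
$$r=m^{-\alpha/2}\{B(m)+D_\ell(m)\},\qquad r_0=m^{1/2}\tau^{1-1/q},\qquad \zeta=\Lambda m^{1/2+1/(q-2)}.$$
Take $t_*=\Lambda m^{1/(q-2)}$ for SIR and $t_*=\Lambda r/r_0$ for SAVE. Let $j_0$ be the least nonnegative integer with $2^{j_0}t_*\ge\zeta$, and let $t_j=2^{(j_0-j)_+}t_*$.

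Given an orthonormal basis $\theta_1,\dots,\theta_K$ of $\mathcal T_j$, form the array $\mathbf C_j$ with columns $\hat\mu_h$. For SAVE, append the columns $M_h^{t_j}(\theta_k)$ for $h\ge1$ and $k\le K$. With $\mathcal W_j$ its leading $K$-dimensional left singular space, set
$$\mathcal T_{j+1}=\operatorname{span}\{\theta_k-(I-P_{\mathcal W_j})M_0^{t_j}(\theta_k):k\le K\}.$$
The estimator is $\hat{\mathcal S}=G\mathcal T_J$, where $J=j_0+\lceil\log_2n\rceil$. If a rank deficiency occurs, we return an arbitrary $K$-dimensional space.

Step 1 is a variant of the regularized M-estimator of scatter (Maronna, 1976; Ollila and Tyler, 2014). Step 3 uses the principle of Li and Duan (1989) that, under linearity, a nonlinear function of the index does not bias the estimated direction. Limiting leverage before using Huber's score is a familiar idea in robust regression; see Pensia et al. (2020).

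### 2.3. Convergence rates

**Theorem 1.** *Let $\ell\in\{1,2\}$ and $s\ne1+\alpha/2$, and let $\Lambda$ be sufficiently large in terms of $(\alpha,s,q,K,H,C_0)$. For any sequences $\varepsilon=\varepsilon_n$ and $m=m_n$ with $m\eta\to0$,*
$$d(\hat{\mathcal S},\mathcal S)=O_p\{B(m)+D_\ell(m)\},$$
*uniformly over $\mathcal P_\ell$ and over replacement rules. For $s=1+\alpha/2$, the same holds if the second term of $B(m)$ is multiplied by $\log(em)$, both here and in Step 3.*

Fix $\delta\in(0,1/4]$. The minimax squared error $\mathcal R_\ell$ is the infimum of all $x$ for which some estimator satisfies $P\{d(\hat{\mathcal S},\mathcal S)^2>x\}\le\delta$ for every law in $\mathcal P_\ell$ and every replacement rule.

**Theorem 2.** *Let $H>K$, and let $C_0$ be sufficiently large in terms of $(\alpha,s,q,K,H)$. If $s\ne1+\alpha/2$, then for all sufficiently small $\tau$,*
$$\mathcal R_\ell\asymp\min_{1\le m\le1/\eta}\{B(m)+D_\ell(m)\}^2,\qquad \ell=1,2,\tag{3}$$
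*with constants independent of $n$ and $\varepsilon$. If $s=1+\alpha/2$, the lower bound still holds, and the upper bound holds with an extra factor $\log^2n$. The lower bounds remain valid under the spacing condition $\lambda_j-\lambda_{j+1}\ge j^{-\alpha-1}/C_0$.*

**Corollary 1.** *In the setting of Theorem 2, let $\varepsilon=0$.*

(a) *If $q\ge4$, then $\mathcal R_1\asymp\mathcal R_2\asymp n^{-(2s-1)/(\alpha+2s)}$ for every $s>1/2$.*

(b) *If $2<q<4$ and $s\neq1+\alpha/2$, then $\mathcal R_\ell\asymp n^{-a_\ell}$, where*
$$a_1=\min\Big\{\frac{2s-1}{\alpha+2s+\kappa},\ 1-\frac{(4-q)(\alpha+1+\kappa)}{q(2\alpha+\kappa)}\Big\},$$
$$a_2=\min\Big\{\frac{2s-1}{\alpha+2s},\ 1-\frac{(4-q)(\alpha+1)}{2\alpha q},\ \Big(1-\frac2q\Big)\min(2s-1,\alpha+1)\Big\}.$$

(c) *For $s\ne1+\alpha/2$, the rate in* (a) *is attainable over $\mathcal P_1$ if and only if $q\ge4$. It is attainable over $\mathcal P_2$ if and only if*
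$$q\ge q^*=\max\Big\{\frac{2(\alpha+2s)}{\alpha+2s-1},\ \frac{4(\alpha+2s)}{3\alpha+2s}\Big\},$$
*and $2<q^*<4$.*

For example, take $\alpha=2$ and $s=3$, so that $q^*=8/3$. With three moments, the rate is $n^{-5/9}$ over the SIR class and the classical $n^{-5/8}$ over the SAVE class.

**Corollary 2.** *In the setting of Theorem 2, let $q=4$ and $s\ne1+\alpha/2$. Then $\mathcal R_\ell=O(n^{-(2s-1)/(\alpha+2s)})$ if and only if $\varepsilon=O(n^{-b_\ell})$, where*
$$b_1=\max\Big\{\frac{2(\alpha+2s+1)}{3(\alpha+2s)},\frac{2s-\alpha}{\alpha+2s}\Big\},\qquad b_2=\max\Big\{\frac23,\frac{2}{\alpha+2s},\frac{2s-\alpha}{\alpha+2s}\Big\}.$$

## 3. Discussion

The proofs identify three effects of rare observations.

- Under (C2), a combination of $m$ standardized scores can vanish outside an event of probability $m^{-q/(q-2)}$. When $m\gg1/\eta$, this event can be missed by the sample or erased by the adversary. This gives the constraint in (3).
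- Unseen observations can tilt the eigenfunctions in which smoothness is measured. This gives the second term of $B(m)$, and it explains why the rates in Corollary 1(b) eventually stop improving with $s$.
- The rare event may occur only where the index is large, and there it carries little information. Constant conditional variance excludes this, which explains the difference between $D_1$ and $D_2$.

Our tuning uses $\alpha,s,q,\varepsilon,K$ and $C_0$. We have not addressed adaptation, the dependence on $\delta$, or whether the logarithm at $s=1+\alpha/2$ is needed.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Take an arbitrary sequence of laws and replacement rules. Since $d\le1$, a subsequence argument lets us assume $B(m)+D_\ell(m)\to0$. Put $\bar\eta=\eta+n^{-1/2}$. Then
$$m\bar\eta\to0,\qquad t_*\ge\Lambda,\qquad t_*r_0\le\Lambda r,\qquad \zeta r/t_*\to0.\tag{4}$$
For the last relation, $\zeta r/t_*$ equals $m^{1/2}r$ for SIR and $(m\eta)^{(q-1)/(q-2)}$ for SAVE. Constants $c,C$ do not depend on $\Lambda$, although $O_p$ terms may. Inequalities between random quantities are understood to hold with probability tending to one.

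By (C1) and (C3), $\langle\beta,\Gamma\beta\rangle\asymp\|\beta\|^2$ on $\mathcal S$. Write $A=\Gamma+\rho I$, $Z=A^{-1/2}X$, $\nu=\nu_A(X)$ and $Q=I-\Pi$. We have $\operatorname{tr}(A^{-1}\Gamma)\le Cm$ and $\operatorname{tr}(A^{-p}\Gamma)\le C\omega$. Minkowski's inequality and (C2) therefore give
$$E\nu^q+E\|X\|^q+E|T|^q\le C.$$

We repeatedly use the following fact.

(∗) *An average of $n$ i.i.d. Hilbert space valued variables with norms at most $\nu_i^2$ differs from its mean by $O_p(\bar\eta)$.*

To see this, split at $\nu^2=L$. The upper part has mean norm at most $CL^{1-q/2}=C\eta$. The average of the lower parts has variance at most $CL^{(2-q/2)_+}/n\le C\bar\eta^2$.

Let $\mathcal I$ be the set of indices that were replaced or have $\nu_i^2>L/2$. Then
$$\frac1n\sum_{i\in\mathcal I}(L+\nu_i^2)\le\frac32\varepsilon L+\frac3n\sum_i\nu_i^21(\nu_i^2>L/2)=O_p(\eta).\tag{5}$$

**Lemma 1.** *We have $A/2\le\hat V\le2A$, $\|GA^{1/2}\|\le2$ and $\|A^{-1/2}(\hat\Gamma-\Gamma)A^{-1/2}\|=o_p(1)$. Uniformly over unit $\beta\in\mathcal S$,*
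$$\|Q\beta\|=O_p(\rho^{-1/2}r),\qquad\|A^{1/2}Q\beta\|=O_p(r).$$

*Proof.* If $A/2\le V\le2A$, then $w_i(V)=1$ for $i\notin\mathcal I$, and $w_i(V)\nu_A(\tilde X_i)^2\le2L$ for all $i$. By (5), and by (∗) in Hilbert–Schmidt norm, uniformly over such $V$,
$$\|A^{-1/2}\{F(V)-A\}A^{-1/2}\|=O_p(m\bar\eta),\qquad \|A^{-1/2}\{F(V)-A\}A^{-p/2}\|=O_p(\sqrt{m\omega}\,\bar\eta).\tag{6}$$
In particular, $F(A/2)\ge A/2$ and $F(2A)\le2A$.

We next use a comparison argument of the kind in Yates (1995): if $V'\le F(V')$ and $F(V'')\le V''$, then $V'\le V''$. Otherwise, let $x>1$ be the least number with $V'\le xV''$. Since $w_i(xV'')\le xw_i(V'')$,
$$V'\le F(xV'')\le xV''-(x-1)\rho I,$$
which contradicts minimality. Hence $A/2\le\hat V\le2A$, and (6) applies to $F(\hat V)-A=\hat\Gamma-\Gamma$. The definition of $\Pi$ now gives $\|GA^{1/2}\|\le2$ and $\|QA^{1/2}\|\le2\rho^{1/2}$.

Let $\beta^\circ$ be the projection of $\beta$ on $\operatorname{span}\{\phi_j:\lambda_j\ge2\rho\}$, so that $\|\beta-\beta^\circ\|\le Cm^{1/2-s}$. For $x$ in this span, $Qx=\hat\Gamma Q\Gamma^{-1}x+Q(\Gamma-\hat\Gamma)\Gamma^{-1}x$. As $\|\hat\Gamma Q\|\le\rho$, iteration gives the geometrically convergent series
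$$Q\beta^\circ=\sum_{k\ge0}(\hat\Gamma Q)^kQ(\Gamma-\hat\Gamma)\Gamma^{-k-1}\beta^\circ.$$
By (6), $\|Q\beta^\circ\|=O_p(\sqrt{\rho m\omega}\,\bar\eta)\,\|A^{p/2}\Gamma^{-1}\beta^\circ\|$. In each of the cases $p=0$, $0<p<1$ and $p=1$,
$$\omega\|A^{p/2}\Gamma^{-1}\beta^\circ\|^2\le C\omega\sum_{j\le m}j^{\alpha(2-p)-2s}\le C\Omega^2,\qquad\Omega=\sum_{j\le m}j^{\alpha/2-s}.$$
Thus $\|Q\beta^\circ\|=O_p(m^{(1-\alpha)/2}\bar\eta\,\Omega)$. If $s>1+\alpha/2$, then $\Omega\le C$. If $s<1+\alpha/2$, the bound is $O_p(m^{1/2-s}\cdot m\bar\eta)$. If $s=1+\alpha/2$, then $\Omega\le\log(em)$. The claims follow in each case. ∎

By Lemma 1 and (5), $u_i=GX_i$ for $i\notin\mathcal I$, and
$$\frac1n\sum_{i\in\mathcal I}(\|u_i\|+\|GX_i\|)=O_p(r_0),\qquad\frac1n\sum_{i\in\mathcal I}(\|u_i\|^2+\|GX_i\|^2)=o_p(1).\tag{7}$$
Writing $GX_i=(GA^{1/2})Z_i$, and using $E\|Z\|^2\le Cm$ and (∗), we obtain
$$\hat\mu_h=G\mu_h+O_p(r),\qquad M_h^\infty=G\Delta_hG+o_p(1)\quad(h\ge1).\tag{8}$$

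For $\beta\in\mathcal S$, let $\theta_\beta=G\hat\Gamma\beta$. The targets of the iteration are $\mathcal T=\{\theta_\beta:\beta\in\mathcal S\}$ and $\mathcal W=G\Gamma\mathcal S$. Uniformly over unit $\beta\in\mathcal S$, Lemma 1 gives
$$G\theta_\beta=\Pi\beta=\beta+o_p(1),\qquad\|\theta_\beta\|^2=\langle\beta,\Gamma\beta\rangle+o_p(1),\qquad\theta_\beta=G\Gamma\beta+o_p(1).\tag{9}$$
So both spaces have dimension $K$, and $d(\mathcal T,\mathcal W)=o_p(1)$.

**Lemma 2.** *There is a random variable $\Xi=O_p(1)$ such that $\operatorname{dist}(M_h^t(\theta),\mathcal W)\le\Xi rt/t_*$ for all $h\ge0$, all $t\in\{2^kt_*:k\ge0\}$ and all $\theta\in\mathcal T$ with $\|\theta\|\le1$.*

*Proof.* It suffices to treat $n^{-1}\sum_i1(\tilde Y_i=h)\psi_t(\langle\theta_\beta,u_i\rangle)u_i$ for $\|\beta\|\le C$. By (7) and (4), replacing $(u_i,\tilde Y_i)$ with $(GX_i,Y_i)$ changes it by $tO_p(r_0)=(t/t_*)O_p(r)$. The argument of $\psi_t$ is then $\langle\Pi\beta,X_i\rangle$. Replacing it with $\langle\beta,X_i\rangle$ costs $O_p(\|A^{1/2}Q\beta\|)=O_p(r)$, by Cauchy–Schwarz and $\|n^{-1}\sum_iZ_i\otimes Z_i\|=O_p(1)$. By (2), the resulting vector is within $2N_t$ of $\mathcal W$, where
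$$N_t=\sup_{\beta\in\mathcal S,\,\|\beta\|\le C}\Big\|\frac1n\sum_i1(Y_i=h)\psi_t(\langle\beta,X_i\rangle)A^{-1/2}W_i\Big\|.$$

The summands are centred. Take $\gamma=\min\{1,(q-2)/2\}$ for SIR and $\gamma=1$ for SAVE. Then
$$|\psi_t(x)-\psi_t(x')|\le(2t)^{1-\gamma}|x-x'|^\gamma,\qquad E\big(|T|^{2\gamma}\|A^{-1/2}W\|^2\big)\le Cm.$$
The moment bound follows from Hölder's inequality for SIR and from constant variance for SAVE.

Symmetrize with random signs and condition on the data. The norm of a signed sum $\sum_i\pm x_i$ in a Hilbert space is sub-Gaussian with scale $C(\sum_i\|x_i\|^2)^{1/2}$. The symmetrized process therefore has sub-Gaussian increments with scale
$$Ct^{1-\gamma}\|\beta-\beta'\|^\gamma\, n^{-1}\Big(\sum_i|T_i|^{2\gamma}\|A^{-1/2}W_i\|^2\Big)^{1/2},$$
and it vanishes at $\beta=0$. Dudley's entropy bound on a $K$-dimensional ball gives $EN_t\le Ct^{1-\gamma}\sqrt{m/n}$; see Ledoux and Talagrand (1991) for these two inequalities. Consequently
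$$E\sum_{k\ge0}2^{-k}N_{2^kt_*}\le Ct_*^{1-\gamma}\sqrt{m/n}=O(r).\qquad∎$$

**Lemma 3.** *Simultaneously for all $h\ge0$, $t\ge t_*$, $\theta\in\mathcal T$ with $\|\theta\|\le1$, and $v$ with $\|v\|\le t/(4\zeta)$,*
$$\|M_h^t(\theta+v)-M_h^t(\theta)-M_h^\infty v\|\le C\Lambda^{2-q}\|v\|,\qquad\|M_h^t(\theta)-M_h^\infty\theta\|\le C\Lambda^{2-q}.$$

*Proof.* Call $i$ good if $i\notin\mathcal I$, $\nu_i\le\Lambda m^{1/(q-2)}$ and $|T_i|\le t_*/8$. For good $i$, we have $\|Z_i\|\le\zeta$ and $\|u_i\|\le2\zeta$, so $|\langle v,u_i\rangle|\le t/2$. For $\theta=\theta_\beta$, (9), Lemma 1 and (4) give
$$|\langle\theta,u_i\rangle|\le2|T_i|+\zeta\|A^{1/2}Q\beta\|\le t_*/2.$$
The function $\psi_t(x)-x$ is 1-Lipschitz and vanishes on $[-t,t]$. By Cauchy–Schwarz, it is therefore enough to show that
$$\Big\|\frac1n\sum_{i\text{ not good}}u_i\otimes u_i\Big\|\le C\Lambda^{2-q}.$$
By (7) and (∗), this reduces to $\|E(1_{\mathcal E}Z\otimes Z)\|\le C\Lambda^{2-q}$ for the two events $\mathcal E=\{\nu>\Lambda m^{1/(q-2)}\}$ and $\mathcal E=\{|T|>t_*/8\}$.

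The trace of this operator is at most $CmP(\mathcal E)^{1-2/q}$. This settles the first event, and also the second for SIR. For SAVE and the second event, (2) and constant variance bound the operator norm by $E\{(1+|T|^2)1_{\mathcal E}\}\le Ct_*^{2-q}$. ∎

*Proof of Theorem 1.* Let $d_j=d(\mathcal T_j,\mathcal T)$. Enlarge $\Xi$ so that $\|\hat\mu_h-G\mu_h\|\le\Xi r$, and put $x_j=\Xi rt_j/t_*$. By (4), both $x_j$ and $x_j\zeta/t_j$ are $o_p(1)$, uniformly in $j$.

We use an elementary bound. The leading $K$-dimensional left singular space of an array $\mathbf C$ is within $\|(I-P_{\mathcal W})\mathbf C\|/\sigma_K(\mathbf C)$ of $\mathcal W$, where $\sigma_K$ is the $K$th singular value.

By (8) and (9), for bounded $\beta,\beta'\in\mathcal S$,
$$\langle\theta_\beta,\hat\mu_h\rangle=\langle\beta,\mu_h\rangle+o_p(1),\qquad\langle\theta_\beta,M_h^\infty\theta_{\beta'}\rangle=\langle\Delta_h\beta,\beta'\rangle+o_p(1).\tag{10}$$
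In $\mathcal P_2$ we have $\Delta_h\beta\in\Gamma\mathcal S$, so $\sum_k\langle\Delta_h\beta,\beta_k\rangle^2\ge\|\Delta_h\beta\|^2/\lambda_1$. Thus (C5a) or (C5b) gives $\sigma_K\ge c$ for the array in Step 2, and (8) yields $d_0=o_p(1)$.

We show by induction that
$$d_j\le\min\{\Lambda^{2-q},\,t_j/(4\zeta)\}.\tag{11}$$
This holds for $j=0$, since $t_0\ge\zeta$. Assume it for $j$, and write $\theta_k=\theta_k^*+v_k$ with $\theta_k^*=P_{\mathcal T}\theta_k$ and $\|v_k\|\le d_j$.

For large $\Lambda$, Lemma 3 and (10) give $\sigma_K(\mathbf C_j)\ge c$. By (8) and Lemmas 2 and 3, each column of $\mathbf C_j$ is within $C\Lambda^{2-q}d_j+x_j$ of $\mathcal W$. For SAVE, this uses the fact that $G\Delta_hGv_k\in\mathcal W$. Hence
$$d(\mathcal W_j,\mathcal W)\le C(\Lambda^{2-q}d_j+x_j),\qquad d(\mathcal W_j,\mathcal T)\le C\Lambda^{2-q}.$$
Since $M_0^\infty=\Pi$, Lemma 3 shows that the updated vector is within $C\Lambda^{2-q}d_j$ of
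$$\theta_k^*+P_{\mathcal W_j}v_k-(I-P_{\mathcal W_j})M_0^{t_j}(\theta_k^*).$$
The second term has norm at most $C\Lambda^{2-q}d_j$, because $v_k\perp\mathcal T$. The third has norm at most $x_j+d(\mathcal W_j,\mathcal W)$, by Lemma 2 and $\|M_0^{t_j}(\theta_k^*)\|\le1$. The $\theta_k^*$ form a nearly orthonormal basis of $\mathcal T$. For large $\Lambda$, it follows that
$$d_{j+1}\le d_j/4+Cx_j.$$
As $t_{j+1}\ge t_j/2$, this proves (11) for $j+1$, on an event that does not depend on $j$.

In the last $\lceil\log_2n\rceil$ steps $x_j=\Xi r$, so $d_J\le n^{-2}+C\Xi r=O_p(r)$. Finally, $\|G\|\le\rho^{-1/2}$ and $G\theta_\beta=\Pi\beta$. Each unit $\beta\in\mathcal S$ is therefore within
$$\|Q\beta\|+C\rho^{-1/2}d_J=O_p\{B(m)+D_\ell(m)\}$$
of $G\mathcal T_J$. ∎

### A.2. Lower bounds

Call $x$ a *lower bound* for a class if every estimator has error $d\ge cx$ with probability above $1/4$, under some law in the class and some replacement rule. Throughout, $m_0\le m\le1/\eta$, where $m_0$ is a large constant. We use the two-point and Fano methods (Tsybakov, 2009, Chapter 2) and the following three devices.

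*Reduction to one index.* We construct a predictor with a single index $T_1=T$. We then add $K-1$ independent Gaussian eigendirections with eigenvalues $3,\dots,K+1$, whose standardized scores are $T_2,\dots,T_K$. For a small constant $c_1$, set
$$P(Y=k|X)=\{2+\psi_1(T_k/c_1)\}/(4H),\qquad k\le K,$$
and divide the remaining probability equally among the other values. The matrix $(E[T_l1(Y=k)])_{k,l\le K}$ is diagonal, with entries bounded below whenever $ET=0$, $ET^2\asymp1$ and $E|T|^q\le C$. Both coverage inequalities then hold, so we need only verify the other conditions for the single-index predictor. Both classes are invariant under orthogonal transformations of $L_2[0,1]$.

*Removal of rare events.* Let $c_0=10^{-3}$, and suppose that $P$ and $\bar P$ are within $2c_0\tau$ in total variation. Under $n$ independent maximal couplings, the number of disagreements exceeds $\varepsilon n$ with probability at most
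$$2c_0(\varepsilon n+1)/(\lfloor\varepsilon n\rfloor+1)\le4c_0.$$
Hence the adversary can turn a sample from $P$ into one whose law is within $4c_0$ of $\bar P^n$. This is the usual total variation argument for contamination; compare Chen et al. (2018).

*A rare multiplier.* Let $\chi$ equal $\pm(c_0\tau)^{-1/2}$ with probability $c_0\tau/2$ each, and zero otherwise, independently of all other variables. Then $E\chi^2=1$ and $(E|\chi|^q)^{1/q}\le C\eta^{-1/2}$.

**Lemma 4.** *The quantity $\min\{B(m),m^{(\alpha+1)/2}n^{-1/2}\}$ is a lower bound for both classes.*

*Proof.* Let $\vartheta$ be a small constant times this minimum. Let $\Gamma_0$ have eigenvalues $l_j=j^{-\alpha}$ in a basis $(e_j)$, and let $X^\circ\sim N(0,\Gamma_0)$. We construct $X=X^\circ+\chi z$ and $\beta\perp z$ such that $\|\beta\|\asymp\langle\beta,\Gamma_0\beta\rangle\asymp1$ and
$$|\langle\beta,e_j\rangle|\asymp\vartheta m^{-1/2},\qquad m/2<j\le m.$$
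The index is then $\langle\beta,X^\circ\rangle$, so linearity and constant variance hold.

If $\vartheta\le m^{1/2-s}$, take $z=0$ and $\beta=e_1+\vartheta m^{-1/2}\sum_{m/2<j\le m}e_j$.

Otherwise, $\eta'=\vartheta m^{(\alpha-1)/2}$ is at most a small multiple of $\eta$, so $m\eta'$ is small. Put $z_j=(\eta'l_j)^{1/2}$ for $j\le m$ and $z_j=0$ for $j>m$. The eigenpairs of $\Gamma=\Gamma_0+z\otimes z$ with $j>m$ are unchanged. For $j\le m$, with $l_0=\infty$,
$$l_j<\lambda_j<l_{j-1},\qquad\sum_{k\le m}\frac{z_k^2}{\lambda_j-l_k}=1,\qquad\phi_j\propto(\lambda_j-\Gamma_0)^{-1}z.\tag{12}$$
By monotonicity,
$$\sum_{k\le m,\,k\ne j}\frac{z_k^2}{\lambda_j-l_k}\le\eta'\sum_{k\le m,\,k\ne j}\frac1{(k/j)^\alpha-1}\le m\eta'\le\frac12.$$
For the middle inequality, let $1\le i<j$. By Bernoulli's inequality, the term $k=j+i$ is at most $j/(\alpha i)$ and the term $k=j-i$ is at most $-j/(\alpha i)$. Each term with $k\ge2j$ is at most one.

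It follows that $\lambda_j-l_j\le2z_j^2$. This gives (C1) and the spacing condition. It also gives (C2), since
$$\langle z,\phi_j\rangle^2=\|(\lambda_j-\Gamma_0)^{-1}z\|^{-2}\le(\lambda_j-l_j)^2/z_j^2\le4\eta'l_j.$$
For $j=1,2$, the terms $k\ne j$ in (12) sum to $O(\eta')$, so $\lambda_j-l_j\asymp\eta'$. Define
$$\beta=\sqrt{\eta'}\,(\lambda_1-\Gamma_0)^{-1}(\lambda_2-\Gamma_0)^{-1}z.$$
Partial fractions and (12) show that $\beta\in\operatorname{span}(\phi_1,\phi_2)$ and $\beta\perp z$. In particular, (C3) holds. In the basis $(e_j)$, the first two coordinates of $\beta$ have order one, and those with $3\le j\le m$ have order $\eta'l_j^{1/2}$, as required.

In either case, changing the signs of any of the $e_j$ with $m/2<j\le m$ gives further laws in the class. The Varshamov–Gilbert lemma provides $e^{cm}$ of them whose index lines are pairwise at distance at least $c\vartheta$. After $\chi z$ is removed, they all have the same predictor law. Their $n$-sample Kullback–Leibler divergences are at most $Cn\vartheta^2m^{-\alpha}$, because the response probabilities are Lipschitz and bounded below. This is a small multiple of $m$, and Fano's inequality completes the proof. ∎

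The remaining bounds reduce to a problem about two real variables.

**Lemma 5.** *Let $(T,U)$ satisfy $|T|\ge1/2$, $ET=0$, $E(U|T)=0$, $ET^2\asymp EU^2\asymp1$, $E|T|^q\le C$ and $E|U|^q\le Cm^{q/2}$. For a sufficiently small constant $c_2$, let*
$$0<a\le c_2\min\{m^{-\alpha/2}B(m),\,m^{1/2}\eta\}.\tag{13}$$
*Suppose the law of $(T-aU,\operatorname{sign}T,U)$ is within $c_0\tau$, in total variation, of a law $\mathcal L$. Suppose also that the squared Hellinger distance between $\mathcal L$ and its image under a sign change of the last coordinate is at most $c_0/n$.*

*Then $am^{\alpha/2}$ is a lower bound for $\mathcal P_1$. If $E(U^2|T)$ is constant, it is also a lower bound for $\mathcal P_2$.*

*Proof.* Standardize $T$ and $U$, which changes $a$ by a bounded factor. For $c_1$ small enough, $\psi_1(T/c_1)=\operatorname{sign}T$. We construct a law with $\lambda_j=j^{-\alpha}$ that is hard to distinguish from one of its reflections.

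*The reflection.* Let $w=m^{-1/2}\sum_{m<j\le2m}\phi_j$, and call the coordinates $m<j\le2m$ the block. For a small constant $c_3$, put $\sigma^2=c_3\eta$ and take
$$0<\vartheta\le c_3\min\{B(m),m^{(\alpha+1)/2}\eta\}.$$
If the first term of $B(m)$ is the larger, take $\beta\propto\phi_1+\phi_2+\vartheta w$ and $y=\phi_1+\phi_2$. Otherwise take $\beta\propto\phi_1+\phi_2$ and $y=\phi_1+\phi_2+\vartheta w$. In both cases (C3) holds.

Normalize so that $\langle\beta,\Gamma\beta\rangle=1$, and put
$$v=\Gamma\beta,\qquad\mathcal F=\operatorname{span}(v,y),\qquad R=2P_{\mathcal F}-I,\qquad b=(I-P_{\mathcal F})\beta.$$
The first two coordinates of $v$ and $y$ are proportional to $(1,2^{-\alpha})$ and $(1,1)$, and their block coordinates are $O(\sigma^2m^{-\alpha/2})$. Every unit vector of $\mathcal F$ therefore has block coordinates of that order, and $\|P_{\mathcal F}w\|\le Cc_3m^{-(\alpha+1)/2}$. Now $b$ equals $\pm\vartheta(w-P_{\mathcal F}w)$ times a factor of order one. Hence
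$$d(\operatorname{span}\beta,\operatorname{span}R\beta)\asymp\vartheta,\qquad\|\Gamma^{1/2}b\|\asymp\vartheta m^{-\alpha/2},\qquad|(\Gamma^{1/2}b)_j|\le C\vartheta m^{-(\alpha+1)/2}.\tag{14}$$

*The rare component.* Let $f\in\mathcal F$ be a unit vector orthogonal to $v$, and define
$$z=\sigma^{-1}\big[\Gamma f-(\langle f,\Gamma f\rangle-\sigma^2)(f-\langle\beta,f\rangle v)\big].$$
Then $\langle\beta,z\rangle=0$ and $\langle f,z\rangle=\sigma$. The block coordinates of $z$ are $O(\sigma m^{-\alpha/2})$. The two identities form a well-conditioned linear system for $(z_1,z_2)$, so these are $O(\sigma)$. All other coordinates vanish. Thus
$$|z_j|\le C\sigma\lambda_j^{1/2},\qquad\|\Gamma^{-1/2}z\|^2\le C\sigma^2m\le1/2.\tag{15}$$
The operator $\Gamma'=\Gamma-z\otimes z$ satisfies $\Gamma/2\le\Gamma'\le\Gamma$, $\Gamma'\beta=v$ and $\Gamma'f\in\mathcal F$. The number $\langle b,\Gamma'b\rangle^{1/2}$ is continuous in $\vartheta$ and of order $\vartheta m^{-\alpha/2}$. By (13), we can choose $\vartheta\asymp am^{\alpha/2}$ so that it equals $a$.

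*The law.* Put $k=\Gamma'b/a$ and $\Sigma=\Gamma'-v\otimes v-k\otimes k$. The vectors $\beta$ and $b/a$ are orthonormal for the inner product defined by $\Gamma'$. Hence $\Sigma\ge0$ and $\Sigma\beta=\Sigma b=0$. With an independent $N\sim N(0,\Sigma)$, let
$$X=vT+kU+N+\chi z.$$
Its covariance is $\Gamma$, its index is $\langle\beta,X\rangle=T$, and $E(X|T)=vT$. Its conditional variance is constant if $E(U^2|T)$ is. By (14) and (15),
$$|k_j|\le\frac{|(\Gamma b)_j|+|z_j|\,|\langle z,b\rangle|}{a}\le C\lambda_j^{1/2}(m^{-1/2}+\sigma^2m^{1/2})\le C(\lambda_j/m)^{1/2}.$$
Together with $v_j^2\le\lambda_j$ and (15), this proves (C2).

*Approximate symmetry.* The vectors $f$ and $P_{\mathcal F}\beta$ span $\mathcal F$. We have $\Sigma P_{\mathcal F}\beta=0$. Also $\langle k,f\rangle=\langle b,\Gamma'f\rangle/a=0$, so $\Sigma f=\Gamma'f\in\mathcal F$. Thus $\Sigma$ commutes with $R$, and $RN$ has the law of $N$.

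The relations $\langle k,f\rangle=\langle k,\beta\rangle=0$ and $\langle k,b\rangle=a$ give $P_{\mathcal F}k=-av$. With $k^\perp=k+av$, on the event $\chi=0$,
$$X=v(T-aU)+k^\perp U+N,\qquad RX=v(T-aU)-k^\perp U+RN.$$
The response depends on $T$ only through its sign. Let the adversary remove $\chi z$ and replace the law of the triple by $\mathcal L$. The observed samples from $(X,Y)$ and from $(RX,Y)$ are then within $8c_0+\sqrt{c_0}<1/2$ in total variation. Their index lines are at distance of order $am^{\alpha/2}$ by (14), which proves the lemma. ∎

**Lemma 6.** *Let $t=m^{1/(q-2)}$ for $\mathcal P_1$ and $t=1$ for $\mathcal P_2$. The following are lower bounds:*

(a) *$B(m)$ with $m=\lfloor1/\eta\rfloor$, for both classes;*

(b) *$\min\{B(m),\,m^{(\alpha+1)/2}t\tau^{1-1/q}\}$, for both classes;*

(c) *$\min\{B(m),\,m^{\alpha/2}tn^{-1/2}\}$, for $\mathcal P_1$ when $q\le4$.*

*Proof.* In each case, apply Lemma 5 with $a$ equal to $c\,m^{-\alpha/2}$ times the claimed bound, where $c$ is small. Note that $m\eta\le1$ implies $\tau t^q\le1$.

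(a) Let $T$ be a random sign and $U$ an independent copy of $\chi$. The moment conditions hold because $m\asymp1/\eta$, and $U=0$ with probability $1-c_0\tau$. Condition (13) follows from $m^{-\alpha/2}B(m)\le Cm^{-1/2}\asymp m^{1/2}\eta$.

For (b) and (c), fix a symmetric density $\varphi$ supported on $\{1\le|x|\le2\}$ with $\sqrt\varphi\in C^1(\mathbb R)$, and let $\varphi_t=t^{-1}\varphi(\cdot/t)$. In both cases, $\tau m^{q/(q-2)}\le1$ gives
$$a\le cm^{1/2}\eta,\qquad at^{q/2}\le ct\le t/2.$$
So (13) holds, and a shift by $at^{q/2}$ does not change the sign of any point in the support of $\varphi_t$.

(b) We build a finite measure for $(T,U)$ in three parts and then normalize it.

The first part has mass $t^{-q}$. On it, $x\sim\varphi_t$, $U=\pm t^{q/2}$ is symmetric and independent of $x$, and $T=x+aU$. The signed measure $E[U;T\in dy]$ of this part has density
$$\Phi(y)=\tfrac12t^{-q/2}\{\varphi_t(y-at^{q/2})-\varphi_t(y+at^{q/2})\},\qquad\int|\Phi|\le Ca/t.$$

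The second part cancels this signed measure. With $M=m^{1/2}\tau^{-1/q}$, it has density $|\Phi(y)|/M$ at $T=y$, $U=-M\operatorname{sign}\Phi(y)$. Its mass is at most $Ca/(tM)\le c_0\tau$.

The third part has $U=0$. For $\mathcal P_1$, it has unit mass, divided equally between $T=\pm1$. For $\mathcal P_2$, it has density $(M^2-1)|\Phi(y)|/M$ at $T=y$. The latter has mass at most $c_0M^2\tau=c_0m\eta$, and it makes $E(U^2|T)=1$.

The total mass lies in $[1,3]$. By construction, $T$ is symmetric, $|T|\ge1/2$ and $E(U|T)=0$. The moment conditions follow from
$$\tau t^q\le1,\qquad M^2\tau\le1,\qquad M^q\tau=m^{q/2},\qquad t^{-q}t^{q^2/2}\le m^{q/2}.$$
Once the second part is removed, the law of $(T-aU,\operatorname{sign}T,U)$ is exactly invariant under a sign change of the last coordinate.

(c) Give mass $t^{-q}$ to independent $T\sim\varphi_t$ and symmetric $U=\pm t^{q/2}$. Give unit mass to $U=0$ with $T$ a random sign, and normalize. The moment conditions hold as in (b). The sign change replaces one translate of $\varphi_t$ by another at distance $2at^{q/2}$. The squared Hellinger distance is therefore at most
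$$Ct^{-q}(at^{q/2}/t)^2=Ca^2/t^2\le c_0/n.\qquad∎$$

### A.3. Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* Theorem 1 provides constants $c_\delta,C_\delta$ such that, whenever $m\eta\le c_\delta$, the error is at most $C_\delta\{B(m)+D_\ell(m)\}$ with probability at least $1-\delta$. Otherwise, counterexamples with $c_\delta=1/k$ and $C_\delta=k$ would form a sequence contradicting that theorem. Changing $m$ by a constant factor changes $B+D_\ell$ by a bounded factor, so the upper bound follows.

For the lower bound, note that $m^{1/(q-2)}=m^{(1+\kappa)/2}$ when $q\le4$. Lemmas 4, 6(b) and 6(c) then show that $\min\{B(m),D_\ell(m)\}$ is a lower bound for $\mathcal P_\ell$ whenever $m_0\le m\le1/\eta$.

Choose the least $m\le1/\eta$ with $D_\ell(m)\ge B(m)$, or $m=\lfloor1/\eta\rfloor$ if there is none. For small $\tau$ we have $m>m_0$. In either case $B(m)$ is a lower bound, using Lemma 6(a) in the second. Moreover,
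$$D_\ell(m)\le CD_\ell(m-1)\le CB(m-1)\le C'B(m).$$
Hence $B(m)^2$ is at least a constant times the right side of (3). Every law constructed in A.2 satisfies the spacing condition. ∎

*Proof of Corollaries 1 and 2.* For $\varepsilon=0$ and $m\le1/\eta$, the second term of $D_\ell$ is at most the first. The expression minimized in (3) is then of order
$$m^{1-2s}+m^{1-\alpha}n^{4/q-2}+m^{\alpha+1+\kappa_\ell}/n,\qquad\kappa_1=\kappa,\quad\kappa_2=0.$$
For $q\ge4$, take $m\asymp n^{1/(\alpha+2s)}$. Then $m\eta\to0$, and the middle term is negligible even with a factor $\log^2(em)$. Theorem 1 and the lower bound give part (a).

For $q<4$, balance each decreasing term against the increasing one, and also evaluate the decreasing terms at $m\asymp1/\eta$. The minimum has the order of the largest of these values. For SIR the endpoint plays no role, because there the increasing term is of order $m^{\alpha-1}\ge1$. This gives part (b).

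For general $\varepsilon$, the right side of (3) has the classical order if and only if, for $m\asymp n^{1/(\alpha+2s)}$,
$$\eta=O\big(m^{-\max(1,\,s-\alpha/2)}\big)\qquad\text{and}\qquad D_\ell(m)=O\big(m^{(\alpha+1)/2}n^{-1/2}\big).$$
Setting $\varepsilon=0$ gives Corollary 1(c), and setting $q=4$ gives Corollary 2. ∎

## References

Abdalla, P., Zhivotovskiy, N., 2022. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

Chen, M., Gao, C., Ren, Z., 2018. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. 46, 1932–1960.

Chen, R., Tian, S., Huang, D., Lin, Q., Liu, J.S., 2023. On the optimality of functional sliced inverse regression. arXiv:2307.02777; Statist. Sinica, doi:10.5705/ss.202023.0396.

Cook, R.D., Weisberg, S., 1991. Discussion of "Sliced inverse regression for dimension reduction". J. Amer. Statist. Assoc. 86, 328–332.

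Ferré, L., Yao, A.F., 2003. Functional sliced inverse regression analysis. Statistics 37, 475–488.

Hall, P., Horowitz, J.L., 2007. Methodology and convergence rates for functional linear regression. Ann. Statist. 35, 70–91.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Li, K.-C., 1991. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86, 316–327.

Li, K.-C., Duan, N., 1989. Regression analysis under link violation. Ann. Statist. 17, 1009–1052.

Lian, H., 2015. Functional sufficient dimension reduction: convergence rates and multiple functional case. J. Statist. Plann. Inference 167, 58–68.

Lian, H., Li, G., 2014. Series expansion for functional sufficient dimension reduction. J. Multivariate Anal. 124, 150–165.

Maronna, R.A., 1976. Robust M-estimators of multivariate location and scatter. Ann. Statist. 4, 51–67.

Oliveira, R.I., Rico, Z.F., Thompson, P., 2026. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.

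Ollila, E., Tyler, D.E., 2014. Regularized M-estimators of scatter matrix. IEEE Trans. Signal Process. 62, 6059–6070.

Peng, L., Liu, X., Lian, H., 2024. Functional adaptive Huber linear regression. arXiv:2409.11053.

Pensia, A., Jog, V., Loh, P.-L., 2020. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.

Solea, E., Christou, E., Song, J., 2026. Robust inverse regression for multivariate elliptical functional data. Statist. Sinica 36, 1023–1042.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Yates, R.D., 1995. A framework for uplink power control in cellular radio systems. IEEE J. Sel. Areas Commun. 13, 1341–1347.
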